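# The output geometry of softmax models has a width bottleneck that rank agreement cannot detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models with different tokenizers can be compared through the Fisher–Rao distances among their next-token distributions. This paper determines how closely an affine-softmax read-out of width $d$ can reproduce an arbitrary geometry of this kind when its vocabulary, weights and hidden states are unrestricted. On any finite set of contexts, width three reproduces the ranking of all distances exactly, and width two in general does not. The values are far more expensive. For Bhattacharyya affinities, the optimal worst-case error has order $d^{-1/2}$ in root mean square over independent contexts. In the maximum over all pairs of $n\ge d^3$ contexts, with $n$ large, it has order $1/\log^2(2+d/\log n)$. Both rates are attained with $O(d)$ tokens, so no larger vocabulary improves them. On an explicit language of width $m$, a much narrower model can retain constant rank agreement only by relying on affinity differences of size $\exp(-\Omega(m/d))$.

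&nbsp;

A set of prompts turns a language model into a distance matrix: each entry is the Fisher–Rao distance between two next-token distributions. Picozzi [1] found that independently trained models rank these entries similarly, with mean Spearman agreement 0.88 across architectures, tokenizers and sizes. The same work proves three guarantees for models on a common outcome space. Predictive closeness controls individual entries, their mean-square difference and, under a margin condition, their ranks. Comparison across native vocabularies is left empirical.

The agreement measured there is much stronger than the worst-case guarantees, and it appears even in small models. Geometry might therefore be much cheaper to reproduce than behaviour. Any stronger convergence theorem is limited, however, by the geometries that a read-out of given width can express. Because the comparison ignores token identities, that limit must allow every vocabulary.

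Existing bounds do not supply it. Results on the softmax bottleneck concern probabilities on a fixed vocabulary [2–4], whereas laws on unrelated vocabularies can have identical distances. Euclidean lower bounds for distances [5,6] and their rankings [7] constrain the dimension of the root-probability vectors. That dimension is the vocabulary size, and a narrow softmax can have an affinity matrix of full rank. Earlier dimension reduction within the simplex either restricts the laws to a central region or rescales their distances [8,9].

Here the limit is determined for each of the three criteria. Exact rank agreement needs width three. Root-mean-square affinity error $\varepsilon$ needs width of order $\varepsilon^{-2}$ in the worst case. Entrywise affinity error $\varepsilon$ needs width $\exp(\Theta(\varepsilon^{-1/2}))\log n$ in the worst case, for small $\varepsilon$ and $n$ large in terms of $\varepsilon$. I know of no earlier lower bound on width for these problems that allows an unrestricted vocabulary.

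## Results

### Width three reproduces every ranking

A *battery* is a finite family of laws $q_x$, indexed by contexts. Its affinities are $C(x,y)=\sum_a\sqrt{q_x(a)q_y(a)}$, and its Fisher–Rao distances are $2\arccos C$. A *width-$d$ model* assigns to the same contexts laws

$$p_x(a)=\exp\{w_a^\top h_x+b_a-B(h_x)\},\qquad w_a,h_x\in\mathbb R^d,$$

on any finite vocabulary, where $B$ is the log-partition function. Its affinities are written $\widehat C$.

For every battery, some width-three model has off-diagonal Fisher–Rao distances that are an increasing affine function of the battery's. The upper triangles then have Spearman and Pearson correlation exactly one, whenever these are defined. On the 200-context battery of [1], a vocabulary of 20,100 tokens suffices to match any model in this sense. Width two fails on an explicit battery of fifteen laws (Supplementary Note 1).

### Narrow models pay for rank agreement with exponentially small margins

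The *cube language* has contexts $x\in\{\pm1\}^m$, with $q_x$ uniform on the tokens $(1,x_1),\dots,(m,x_m)$. Thus

$$C(x,y)=\frac12+\frac{\langle x,y\rangle}{2m}.\tag{1}$$

Let $F(t)$ be the probability that two independent entries of $\widehat C$ differ by at most $t$. This is the margin distribution of [1], evaluated on the model. For every width-$d$ model and $0<t\le1/2$, the Spearman agreement with the cube language satisfies

$$|\rho_S|\lesssim\sqrt{\frac{d\log(1/t)}{m}}+\sqrt{F(t)}+t.\tag{2}$$

When $m/d$ is large, constant agreement therefore forces a constant fraction of comparisons to have margin at most $\exp(-\Omega(m/d))$. A block construction attains this scale when $m/d$ is at least logarithmic in $m$ (Supplementary Note 3).

### Mean-square error falls as the inverse of width

Let $\mathcal E_2(d)$ be the least root-mean-square affinity error that width $d$ can guarantee over independent pairs of contexts. Then

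$$\mathcal E_2(d)\asymp d^{-1/2}.\tag{3}$$

The upper bound holds for every battery, whatever its size or vocabulary. The lower bound holds for the cube language with $m$ a constant multiple of $d$ (Supplementary Note 4). It rests, like Eq. (2), on a covering bound: the rows of a width-$d$ affinity matrix have metric entropy of order at most $d\log(2/\kappa)$ at scale $\kappa$, regardless of the matrix rank (Supplementary Note 2).

### Entrywise error falls only logarithmically

Let $\mathcal E_\infty(d,n)$ be the least maximum affinity error that width $d$ can guarantee on $n$ contexts. For $n\ge\max\{d^3,n_0\}$, with $n_0$ an absolute constant,

$$\mathcal E_\infty(d,n)\asymp\frac1{\log^2(2+d/\log n)}.\tag{4}$$

In particular, for large $d$ there are $d^3$ laws on $O(d)$ tokens for which every width-$d$ model makes an error of order at least $1/\log^2d$. The mechanism is that three affinities can force one law to be nearly the average of two others. Chaining these constraints forces the model to store a table too large for its width (Supplementary Note 5).

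## Discussion

Equations (3) and (4) limit every extension of the convergence theory of [1] to native vocabularies. For arbitrary languages, no training method or tokenizer can guarantee a better order of error at a given width. Equation (3) also shows that average geometry is cheap: the width needed for fixed accuracy does not depend on the language.

Rank agreement alone gives no converse. It certifies neither close distances nor width above three. The construction makes distinct contexts almost orthogonal and uses large logits, so it does not show that the agreement measured in [1], where median margins are 0.08–0.14, is an artefact. It does show that margins are a necessary part of such evidence.

All these statements concern worst-case expressivity, and none predicts what training on natural text will produce. The lower bounds transfer to Fisher–Rao and root-probability distances, because affinity is a Lipschitz function of each. The matching upper bounds are proved for affinities only. The mean-square lower bound uses exponentially many contexts, and I leave open whether polynomially many suffice.

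## Methods

**Definitions.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Set

$$\mathcal E_2(d)=\sup_{q,\nu}\inf_p\|\widehat C-C\|_{L^2(\nu\otimes\nu)},\qquad \mathcal E_\infty(d,n)=\sup_q\inf_p\max_{x,y}|\widehat C-C|.$$

The infima range over width-$d$ models, $\nu$ is a context law, and the second supremum ranges over batteries with at most $n$ contexts. Positive laws on $V$ tokens form a model of width $V-1$, so by continuity the upper bounds may use zero probabilities.

Cube contexts are uniformly distributed. The width-$m$ model with logit $\beta sx_i$ on token $(i,s)$ has the ranking of Eq. (1) for every $\beta>0$, and tends to the cube language as $\beta\to\infty$.

For a discrete variable $T$ with independent copy $T'$, its centred rank is $r(T)$, where $r(u)=\mathbb E\operatorname{sgn}(u-T')$. It has mean zero and variance $(1-\sum_j\pi_j^3)/3$, where $\pi_j$ are the masses of the atoms. In Eq. (2), $\rho_S$ is the correlation of the centred ranks of $\widehat C(X,Y)$ and $C(X,Y)$ for independent $X,Y$.

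**Quoted results.** Four published theorems are used, besides textbook inequalities.

- *Van Kampen–Flores* [10]. Under any continuous map of $K_5$ into the plane, the images of two vertex-disjoint edges meet.
- *Haussler* [11]. In a $[0,1]$-valued class of pseudo-dimension at most $D$, a subset that is $\kappa$-separated in $L^1$ of a probability measure has size at most $e(D+1)(2e/\kappa)^D$.
- *Cube concentration* [12]. If $\sum_i\{G(x)-G(x^{(i)})\}^2\le v$ for all $x\in\{\pm1\}^m$, where $x^{(i)}$ flips coordinate $i$, then $\Pr(|G-\mathbb EG|>u)\le2e^{-u^2/v}$.
- *Warren* [13]. A list of $P$ real polynomials of degree at most two in $\ell\le P$ variables has at most $(8eP/\ell)^\ell$ strict sign patterns.

**Origins of the arguments.** The width-three construction uses the neighbourliness of the moment curve, as in convex embeddings of graphs [14]. The planar obstruction adapts the classical one for string graphs [15]. The finite Vapnik–Chervonenkis dimension of exponential families is a standard tool in Hellinger estimation [16], and counting by Warren's theorem follows [17]. The mean-square upper bound starts from Maurey's sampling argument [18]. The entrywise upper bound combines ideas from consistent sampling [19], logarithmic spreading in entanglement embezzlement [20] and hashing by maxima [21].

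## Supplementary Information

**Organisation.** Part I treats ranks and proves the covering lemma. Part II treats values, giving each lower bound before its matching construction.

## Part I. Ranks

### 1. The least universal width

**Theorem 1 (ordinal universality).**

*Width three.* Let $Q_{xy}=Q_{yx}>0$ for distinct $x,y\in\{1,\dots,n\}$, with $\sum_{y\ne x}Q_{xy}<1$ for every $x$. Some width-three model on $n(n+1)/2$ tokens has $\widehat C(x,y)=Q_{xy}$ for all $x\ne y$. Consequently, the off-diagonal Fisher–Rao distances of any battery can be reproduced at width three up to an increasing affine map.

*Width two.* No width-two model reproduces the ranking of the battery formed by the five point masses and the ten uniform laws on pairs of five tokens.

*Proof.* Take a closed box of symmetric off-diagonal arrays $\beta$ centred at $Q$, small enough that entries stay positive and row sums stay below one. Put $\beta_{xx}=1-\sum_{y\ne x}\beta_{xy}$. On tokens $(i,j)$ with $i\le j$, define

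$$p_x(i,j)\propto\beta_{ij}\exp\{-\Lambda(x-i)^2(x-j)^2\}.$$

The term $-\Lambda x^4$ is common to all tokens and cancels. This is therefore a width-three model with $h_x=(x,x^2,x^3)$.

As $\Lambda\to\infty$, $p_x$ tends to the law with mass $\beta_{xj}$ on the token joining $x$ and $j$. Two distinct contexts then share exactly one token, so $\widehat C(x,y)\to\beta_{xy}$ uniformly on the box. For large $\Lambda$, the continuous map $\beta\mapsto Q+\beta-\widehat C$ sends the box into itself. At a Brouwer fixed point, $\widehat C=Q$.

Given distances $D_{xy}\in[0,\pi]$, take $Q_{xy}=\sin\{\theta(4-D_{xy})/2\}$ with $\theta>0$ small. The model's distances are $\pi-4\theta+\theta D_{xy}$.

For width two, call the contexts $i$ and $\{i,j\}$ *incident*. Incident pairs have affinity $1/\sqrt2$, and other pairs of distinct contexts have affinity at most $1/2$. Suppose a width-two model preserves this separation. Draw each edge $ij$ of $K_5$ as the polygonal path $h_i,h_{\{i,j\}},h_j$. By van Kampen–Flores, two segments $[h_x,h_y]$ and $[h_z,h_{z'}]$ meet, where $xy$ and $zz'$ are incident and the four cross pairs are not.

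Direct substitution gives

$$J(x,y):=-\log\widehat C(x,y)=\tfrac12\{B(h_x)+B(h_y)\}-B\{(h_x+h_y)/2\}.$$

Let $B_{xy}\ge0$ be $B$ minus its tangent plane at $(h_x+h_y)/2$. Subtracting an affine function does not change $J$, so

$$B_{xy}(h_x)+B_{xy}(h_y)=2J(x,y)<2J(x,z)\le B_{xy}(h_x)+B_{xy}(h_z).$$

The same applies to each cross pair. Hence $B_{xy}$ is strictly smaller at both $h_x,h_y$ than at both $h_z,h_{z'}$. The reverse holds for $B_{zz'}$. The affine function $B_{xy}-B_{zz'}$ therefore strictly separates the two segments, a contradiction. ∎

### 2. A covering bound independent of vocabulary

For a model and a context law $\nu$, put $\mu=\mathbb E_{X\sim\nu}p_X$ and $f_x=\sqrt{p_x/\mu}$. Write $\mu[\cdot]$ for expectation over tokens. Then

$$\widehat C(x,y)=\mu[f_xf_y],\qquad\mu[f_x^2]=1,\qquad\mathbb E_{Y\sim\nu}f_Y(a)^2=1\ \text{ for every }a.\tag{5}$$

**Lemma 2 (row covering).** For a width-$d$ model and $0<\kappa\le1$, there is a map $x\mapsto\bar x$ of the contexts to themselves, taking $N$ values with $\log(2N)\lesssim d\log(2/\kappa)$, such that

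$$\|\widehat C(x,\cdot)-\widehat C(\bar x,\cdot)\|_{L^2(\nu)}\le\mu\big[|f_x-f_{\bar x}|\big]\le\kappa.$$

*Proof.* The first inequality follows from Minkowski's inequality and Eq. (5).

As a function of the token, $\log f_x$ is a fixed function plus an element of the span of $1$ and the $d$ coordinates of $w_a$. Adding a fixed function and applying a non-decreasing map do not increase pseudo-dimension. The functions $\min\{f_x,1/\kappa\}$ therefore have pseudo-dimension at most $d+1$.

By Haussler's theorem, a maximal $\kappa/4$-separated subset of them in $L^1(\mu)$ has size at most $e(d+2)(8e/\kappa^2)^{d+1}$. Let $\bar x$ index a nearest member. Since $(f-1/\kappa)_+\le\kappa f^2/4$, each truncation costs at most $\kappa/4$ in $L^1(\mu)$. The triangle inequality finishes the proof. ∎

### 3. Width and margins

**Theorem 3 (the price of rank agreement).**

*Obstruction.* On the cube language, Eq. (2) holds for $0<t\le1/2$ and every width-$d$ model with non-constant affinities.

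*Attainment.* If $m=k\ell\ge2$ for integers $k$ and $\ell\ge2\log_2m$, some model of width $d=4k$ has $1-\rho_S\lesssim1/m$ and $F(2^{-12m/d})\le3/\sqrt m$.

*Proof.* Let $T=\widehat C(X,Y)$ and $Z=\langle X,Y\rangle$, with centred rank functions $r$ and $g$. We may assume $F(t)\le1/2$. Then $\operatorname{Var}r(T)\ge1/6$ and $\operatorname{Var}g(Z)\ge1/4$, so it suffices to bound $|\mathbb E\,r(T)g(Z)|$.

Define $r_t$ like $r$, with $\operatorname{sgn}(u)$ replaced by $u/t$ clipped to $[-1,1]$. It is $1/t$-Lipschitz, and $\mathbb E\{r(T)-r_t(T)\}^2\le F(t)$. Apply Lemma 2 with $\kappa=t^2$. For each representative $c$, put

$$\phi_c(y)=r_t\{\widehat C(c,y)\},\qquad G_c(x)=\mathbb E_Y\,\phi_c(Y)g(\langle x,Y\rangle).$$

Each $G_c$ has mean zero, and

$$|\mathbb E\,r(T)g(Z)|\le\mathbb E\max_c|G_c(X)|+\sqrt{F(t)}+t.\tag{6}$$

Let $\pi_z=\Pr(Z=z)$. For $z$ in the support of $Z$ and $s=\pm1$,

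$$g(z)-g(z-2s)=s\,u(z)+v(z),$$

where $u(z)=(\pi_{z-2}+2\pi_z+\pi_{z+2})/2$ and $v(z)=(\pi_{z-2}-\pi_{z+2})/2$. The binomial estimates $\pi_z\le m^{-1/2}$ and $|\pi_{z+2}-\pi_z|\lesssim1/m$ give $|u|\lesssim m^{-1/2}$ and $|v|\lesssim1/m$.

Flipping $x_i$ corresponds to $s=x_iY_i$. Since $|\phi_c|\le1$, Bessel's inequality for $Y_1,\dots,Y_m$ gives

$$\sum_i\{G_c(x)-G_c(x^{(i)})\}^2\le2\|u\|_\infty^2+2m\|v\|_\infty^2\lesssim1/m.$$

Cube concentration and a union bound yield $\mathbb E\max_c|G_c|\lesssim\sqrt{\log(2N)/m}$. Equation (6) now proves Eq. (2).

For attainment, split the coordinates into $k$ blocks of length $\ell$. On each block, Theorem 1 gives a width-three model with off-diagonal affinities $2^{-\ell-2}(1+C_{\rm block})$. Take the equal mixture of these models on disjoint vocabularies. One extra hidden coordinate per block equalises the block masses, so the width is $4k$.

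Unless $X$ and $Y$ agree on a whole block, $\widehat C=2^{-\ell-2}(1+C)$. The exceptional event has probability at most $k2^{-\ell}\le1/m$. Outside it $|r(T)-g(Z)|\le2/m$, so $\mathbb E\{r(T)-g(Z)\}^2\lesssim1/m$ and $1-\rho_S\lesssim1/m$. Distinct non-exceptional values differ by at least $2^{-\ell-2}/m>2^{-3\ell}$. Hence $F(2^{-3\ell})\le\max_z\pi_z+2/m\le3/\sqrt m$. ∎

## Part II. Values

### 4. Mean-square approximation

**Theorem 4 (the mean-square rate).**

*Lower bound.* There is an absolute $c_0$ such that, if $m\ge c_0d$, every width-$d$ model has $\|\widehat C-C\|_2>1/(8\sqrt m)$ on the cube language.

*Upper bound.* For every $d\ge1$, $\mathcal E_2(d)\le15/\sqrt d$, using at most $d+1$ tokens.

*Proof of the lower bound.* Suppose the error is at most $1/(8\sqrt m)$. Put

$$\gamma(a)=\mathbb E[Xf_X(a)]\in\mathbb R^m,\qquad\Gamma=\mu[\gamma\gamma^\top].$$

Bessel's inequality and Eq. (5) give $\|\gamma(a)\|\le1$. Also $\Gamma_{ij}=\mathbb E[X_iY_j\widehat C(X,Y)]$, while the corresponding coefficient of $C$ is $\delta_{ij}/(2m)$. A second use of Bessel's inequality gives

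$$\|\Gamma-I/(2m)\|_{\rm F}\le1/(8\sqrt m).$$

At most $m/4$ eigenvalues of $\Gamma$ therefore lie outside $[1/(4m),3/(4m)]$. Let $P$ project onto the eigenvectors with eigenvalues inside this interval, and put $g_x(a)=\langle x,P\gamma(a)\rangle$. Then

$$\mathbb E\,\mu[f_Xg_X]=\operatorname{tr}(P\Gamma)\ge3/16.\tag{7}$$

Apply Lemma 2 with $\kappa=2^{-10}$ and put $\Delta=f_X-f_{\bar X}$. Take norms over an independent context and token. Then $\|\Delta\|_1\le\kappa$ and $\|\Delta\|_2\le\sqrt2$, and the fourth moment of a Rademacher sum gives $\|g\|_4^4\le3$. By Hölder's inequality,

$$|\mathbb E\,\mu[\Delta g_X]|\le\|\Delta\|_1^{1/2}\|\Delta\|_2^{1/2}\|g\|_4\le2\sqrt\kappa=1/16.\tag{8}$$

For a representative $c$, let $z_c=\mu[f_cP\gamma]$. Cauchy–Schwarz gives $\|z_c\|^2\le\|P\Gamma P\|_{\rm op}\le1/m$. Equations (7) and (8) and the sub-Gaussian maximal inequality imply

$$1/8\le\mathbb E\max_c\langle X,z_c\rangle\le\sqrt{2\log N/m}.$$

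Thus $m\le128\log N\lesssim d$, which is impossible when $c_0$ is large. ∎

*Proof of the upper bound.* Discard contexts of zero weight and unused tokens, and define $\mu$ and $f_x$ from the battery, so that Eq. (5) holds for $C$. Let $\hat\mu$ be the empirical law of $V=\lceil d/2\rceil$ independent tokens $a_i\sim\mu$. By Eq. (5), the mean square of $\hat\mu[f_Xf_Y]-C(X,Y)$, over sample and contexts, is at most $1/V$.

The sampled vectors must be turned into probability laws. If $\hat\mu[f_x^2]\le1$, put $\tilde f_x=f_x$. Otherwise put $\tilde f_x=\min\{f_x,\theta\}$, choosing $\theta>0$ so that $\hat\mu[\tilde f_x^2]=1$. For $f\ge0$,

$$\psi(f):=\frac1\theta\int_0^\theta(f-s)_+\,ds=(f-\theta)_++\frac{\min\{f,\theta\}^2}{2\theta}\le\frac{f^2}{2\theta}.$$

In the truncated case, $\hat\mu[f_x-\tilde f_x]=\hat\mu[\psi(f_x)]-1/(2\theta)\le(\hat\mu-\mu)[\psi(f_x)]$. In both cases, therefore,

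$$\eta_x:=\hat\mu[f_x-\tilde f_x]\le\sup_{s\ge0}\big|(\hat\mu-\mu)[(f_x-s)_+]\big|.$$

Symmetrise with independent signs $\sigma_i$, which costs a factor four in mean square. Order the sample by decreasing $f_x(a_i)$. Then $(f_x(a_i)-s)_+=\lambda_if_x(a_i)$ with $1\ge\lambda_1\ge\dots\ge\lambda_V\ge0$. Summation by parts and Doob's inequality give

$$\mathbb E\eta_x^2\le\frac4{V^2}\,\mathbb E\max_k\Big|\sum_{i\le k}\sigma_if_x(a_i)\Big|^2\le\frac{16}V.$$

Now $0\le f_xf_y-\tilde f_x\tilde f_y\le(f_x-\tilde f_x)f_y+f_x(f_y-\tilde f_y)$. By Minkowski's inequality and Eq. (5), each term on the right contributes root-mean-square error at most $4/\sqrt V$.

Give output token $i$ probability $\tilde f_x(a_i)^2/V$. Put the remaining mass on one of $V$ further tokens, chosen uniformly and independently for each context. Distinct contexts collide with probability $1/V$, and diagonal affinities are exact. The total root-mean-square error is at most $10/\sqrt V<15/\sqrt d$, so some realisation achieves this. It uses $2V\le d+1$ tokens. ∎

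### 5. Entrywise approximation

**Theorem 5 (the entrywise rate).**

*Lower bound.* For $n\ge\max\{d^3,n_0\}$, there is a battery of at most $n$ laws on $O(d+\log n)$ tokens on which every width-$d$ model has

$$\max|\widehat C-C|\gtrsim1/\log^2(2+d/\log n).$$

*Upper bound.* For all $d\ge1$ and $n\ge2$, error of this order is attainable on every battery of at most $n$ laws, using at most $d$ tokens.

**Proof map.** Lemma 6 turns three affinities into a mixture identity. Binary trees of these identities encode the rows of a table. Each row can then be largely decoded by testing sampled tokens against one halfspace. Warren's theorem shows that halfspaces in $\mathbb R^d$ cannot do this for every table.

**Lemma 6 (forced mixtures).** Suppose the affinities of $(p,p')$, $(p,p'')$ and $(p',p'')$ are within $\varepsilon$ of $1/\sqrt2$, $1/\sqrt2$ and $0$. Then $\operatorname{TV}\{p,(p'+p'')/2\}\le3\sqrt\varepsilon$.

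*Proof.* Put $\bar p=(p'+p'')/2$ and $u=(\sqrt{p'}+\sqrt{p''})/\sqrt2$. Expanding gives $\|\sqrt p-u\|^2\le(1+2\sqrt2)\varepsilon\le4\varepsilon$. Since $u\ge\sqrt{\bar p}$ coordinatewise, $\|u-\sqrt{\bar p}\|^2\le\|u\|^2-1\le\varepsilon$. Finally, $\operatorname{TV}(p,\bar p)\le\|\sqrt p-\sqrt{\bar p}\|$. ∎

*Proof of the lower bound.*

**The battery.** Let $m=\lfloor\log n\rfloor$, with $n_0$ large enough that $m\ge23$. A Hamming ball of radius $m/4$ has measure at most $e^{-m/8}$. Greedy selection therefore gives a code $\mathcal Z\subset\{\pm1\}^m$ of $N=\lceil e^{m/8}\rceil$ words at pairwise distances above $m/4$.

Let $c_1$, and then $c_2$, be large absolute integers. Put $s=c_1m$, let $K=2^R$ be the least power of two with $K\ge\max\{2,c_2d/m\}$, and put $M=KNs$. Fix a table $\sigma\in\mathcal Z^{M\times K}$.

Take $K$ disjoint copies of the $2m$ cube tokens. The battery consists of:

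- the uniform law $q_i$ on each copy $i$;
- the cube laws $q_{i,\xi}$ and $q_{i,-\xi}$ on copy $i$, for $\xi\in\mathcal Z$;
- the averages $q^\pm_{j,I}=|I|^{-1}\sum_{i\in I}q_{i,\pm\sigma_{ji}}$, for each row $j$ and each dyadic interval $I\subset\{1,\dots,K\}$ with $|I|\ge2$.

There are $2Km\lesssim d+\log n$ tokens. The number of contexts is at most $5K^2Ns\lesssim d^2n^{1/8}\log n$, which is below $n$ under the hypothesis.

Suppose a width-$d$ model has entrywise error at most $\varepsilon$, where $\delta=3\sqrt\varepsilon$ satisfies

$$(R+2)\delta\le10^{-3}.\tag{9}$$

Denote its laws by $p$ with the same indices, and write $p_j^\pm$ when $I$ is the whole interval. Each $q_i$ and each $q^\pm_{j,I}$ is an equal mixture of two battery laws with disjoint supports. Lemma 6, applied along the $R$ levels of each tree, gives

$$\operatorname{TV}\Big(p_i,\frac{p_{i,\xi}+p_{i,-\xi}}2\Big)\le\delta,\qquad\operatorname{TV}\Big(p_j^\pm,\frac1K\sum_ip_{i,\pm\sigma_{ji}}\Big)\le R\delta.\tag{10}$$

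**Tests.** Define sets of model tokens and an error functional by

$$S_{i\xi}=\{p_{i,\xi}>p_{i,-\xi}\},\qquad A_j=\{p_j^+>p_j^-\},\qquad e_{i\xi}(A)=p_{i,\xi}(A^c)+p_{i,-\xi}(A).$$

Since $\min\{u,v\}\le\sqrt{uv}$, we have $e_{i\xi}(S_{i\xi})\le\varepsilon$ and $p_j^+(A_j^c)+p_j^-(A_j)\le\varepsilon$. By Eq. (10),

$$\frac1K\sum_ie_{i\sigma_{ji}}(A_j)\le\varepsilon+2R\delta.$$

A symmetric difference $A\triangle S$ lies in both $A\cup S$ and $A^c\cup S^c$. Hence $p_i(A\triangle S_{i\xi})\le\delta+\{e_{i\xi}(A)+\varepsilon\}/2$, and

$$\frac1K\sum_ip_i(A_j\triangle S_{i\sigma_{ji}})\le(R+2)\delta\le10^{-3}.\tag{11}$$

For distinct codewords $\xi,\xi'$, the laws $q_{i,\xi}$ and $q_{i,-\xi'}$ have affinity above $1/4$. Split the model's affinity over $S_{i\xi}$ and its complement. Cauchy–Schwarz and Eq. (10) give

$$\tfrac14-\varepsilon\le\sqrt{p_{i,\xi}(S_{i\xi}^c)}+\sqrt{p_{i,-\xi'}(S_{i\xi})}\le\sqrt\varepsilon+\sqrt{\varepsilon+2\delta+2p_i(S_{i\xi}\triangle S_{i\xi'})}.$$

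With Eq. (9), this implies $p_i(S_{i\xi}\triangle S_{i\xi'})\ge0.03$.

**Decoding.** Measure the distance between sets by the $p_i$-mass of their symmetric difference. By Eq. (11) and Markov's inequality, $A_j$ is within $0.01$ of $S_{i\sigma_{ji}}$ for at least 90% of the positions $(j,i)$. At those positions it is at least $0.02$ from every other $S_{i\xi}$.

Draw $s$ independent tokens from each $p_i$. Guess $\sigma_{ji}$ to be the codeword $\xi$ for which $S_{i\xi}$ disagrees least with $A_j$ on the $i$th sample, breaking ties in a fixed order. By Hoeffding's inequality, each of the positions above is decoded correctly with probability at least $1-2N\exp\{-2s(0.005)^2\}$. This exceeds $0.9$ when $c_1$ is large. Some sample therefore recovers at least half of the table.

**Counting.** The guess depends on the model and sample only through two binary arrays. The first records membership of the $i$th sample in the sets $S_{i\xi}$, and has $KNs=M$ bits. The second records membership of all $Ks$ sampled tokens in the $M$ sets $A_j$.

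Biases cancel in a likelihood ratio, so $A_j=\{a:w_a^\top u_j>t_j\}$ for some $u_j\in\mathbb R^d$ and $t_j\in\mathbb R$. After a slight increase of the $t_j$, the second array is a strict sign pattern of $MKs$ quadratic polynomials in $Ksd+M(d+1)\le3Md$ variables. Add unused variables to reach $3Md$, and take $c_2\ge3$. Warren's theorem bounds the number of possible guesses, over all models and vocabularies, by $2^M(8Ks/d)^{3Md}$.

A fixed guess matches at least half of a uniformly random table with probability at most $2^{MK}N^{-MK/2}\le e^{-MKm/32}$. The probability that some guess does so is at most

$$\exp\Big[M\Big\{\log2+3d\log\frac{8c_1Km}d-\frac{Km}{32}\Big\}\Big].$$

Since $Km/d\ge c_2$, this is below one when $c_2$ is large. For some table, no width-$d$ model can therefore satisfy Eq. (9). Every such model has $\varepsilon\gtrsim(R+2)^{-2}$, and $R+2\lesssim\log(2+d/\log n)$. ∎

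*Proof of the upper bound.* Put $L=\frac12\log(d/\log n)$. We may assume that $L$ exceeds a large absolute constant, since otherwise the trivial error bound of one suffices.

Let $\omega(u)=\sqrt{2/L}\sin(\pi u/L)$ on $[0,L]$, and zero elsewhere. On pairs $(a,r)$ with $r>0$, under counting measure times Lebesgue measure, define

$$\Psi_x(a,r)=\sqrt{q_x(a)/r}\;\omega\{\log(r/q_x(a))\},$$

with value zero if $q_x(a)=0$. Then $0\le\Psi_x\le1$ and $\|\Psi_x\|_2=1$. The support has measure at most $e^L$, so $\|\Psi_x\|_1\le e^{L/2}$.

Summing over the common support, with $t_a=\log\{q_x(a)/q_y(a)\}$,

$$C(x,y)-\langle\Psi_x,\Psi_y\rangle=\tfrac12\sum_a\sqrt{q_x(a)q_y(a)}\;\|\omega-\omega(\cdot+t_a)\|_2^2.$$

Here $\|\omega-\omega(\cdot+t)\|_2\le|t|\,\|\omega'\|_2=\pi|t|/L$. Also $\sqrt{uv}\log^2(u/v)\le4(\sqrt u-\sqrt v)^2$, because $|z|\le|\sinh z|$. The displayed difference therefore lies in $[0,4\pi^2/L^2]$.

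Take a Poisson process of intensity $\lambda=L^{-2}e^{-L}$. Let $W_x$ be the largest value of $\Psi_x$ at its points, or zero if there is none. Bounding maxima by sums gives

$$\mathbb EW_xW_y\le\lambda\langle\Psi_x,\Psi_y\rangle+\lambda^2e^L.$$

Restricting to the event that the union of the two supports contains exactly one point gives

$$\mathbb EW_xW_y\ge\lambda e^{-2/L^2}\langle\Psi_x,\Psi_y\rangle.$$

Thus $\lambda^{-1}\mathbb EW_xW_y=C(x,y)+O(L^{-2})$, including when $x=y$.

Form $v_x\in\mathbb R^d$ from $d$ independent copies of $W_x/\sqrt{\lambda d}$, using the same processes for all contexts. Each product $W_xW_y$ lies in $[0,1]$ and has mean at most $2\lambda$. By Bernstein's inequality, $\langle v_x,v_y\rangle$ differs from its mean by more than $L^{-2}$ with probability at most

$$2\exp(-\lambda dL^{-4}/5)=2\exp(-e^LL^{-6}\log n/5)\le2n^{-4}.$$

Some realisation therefore has every inner product within $O(L^{-2})$ of $C$. Normalising the vectors changes these by a further $O(L^{-2})$. Their squared coordinates are the required laws on $d$ tokens. ∎

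## References

1. Picozzi, D. The information geometry of large language models is shared, learned, and controllable. arXiv:2609.11063 (2026).
2. Yang, Z., Dai, Z., Salakhutdinov, R. & Cohen, W. W. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR* (2018).
3. Chang, H.-S. & McCallum, A. Softmax bottleneck makes language models unable to represent multi-mode word distributions. *ACL* (2022).
4. Zucchet, N., Lee, H. D. & Linderman, S. Language models suffer from a curse of ambiguity. arXiv:2608.15448 (2026).
5. Larsen, K. G. & Nelson, J. Optimality of the Johnson–Lindenstrauss lemma. *FOCS* (2017).
6. Alon, N. & Klartag, B. Optimal compression of approximate inner products and dimension reduction. *FOCS* (2017).
7. Bilu, Y. & Linial, N. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B* 95 (2005).
8. Kyng, R. J., Phillips, J. M. & Venkatasubramanian, S. Dimensionality reduction on the simplex. Manuscript (2010).
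9. Abdullah, A., Kumar, R., McGregor, A., Vassilvitskii, S. & Venkatasubramanian, S. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225 (2015).
10. Matoušek, J. *Using the Borsuk–Ulam Theorem*, Chapter 5. Springer (2003).
11. Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69 (1995).
12. Boucheron, S., Lugosi, G. & Massart, P. *Concentration Inequalities*, Chapter 5. Oxford University Press (2013).
13. Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968).
14. Halman, N., Onn, S. & Rothblum, U. G. The convex dimension of a graph. *Discrete Appl. Math.* 155 (2007).
15. Sinden, F. W. Topology of thin film RC circuits. *Bell Syst. Tech. J.* 45 (1966).
16. Baraud, Y., Birgé, L. & Sart, M. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* 207 (2017).
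17. Alon, N., Frankl, P. & Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. *FOCS* (1985).
18. Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* (1980–81).
19. Manasse, M., McSherry, F. & Talwar, K. Consistent weighted sampling. Microsoft Research technical report (2010).
20. van Dam, W. & Hayden, P. Universal entanglement transformations without communication. *Phys. Rev. A* 67 (2003).
21. Silwal, S., Woodruff, D. P. & Zhang, Q. Beyond worst-case dimensionality reduction for sparse vectors. *ICLR* (2025).
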